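# A sharp threshold for loss of memory in the extended Erlang–Sevastyanov queueing system with service tails of order $1/t$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for infinite-server systems with state-dependent intensities are usually obtained by waiting for the system to become empty. When the mean service time is infinite, this may never happen. We ask whether the system still forgets its initial state. We consider all systems whose intensities lie between those of two $M|G|\infty$ systems, for which the input rate times the service tail is asymptotic to $a/t$ and $b/t$, where $0<a<b$. Let $C$ be the Chernoff information between the Poisson laws with means $a$ and $b$. If $C<1$, every such system forgets its initial state in total variation at a polynomial rate. If $C>1$, or if $C=1$ and a second-order tail condition holds, some system remembers it forever. This system can be chosen time-homogeneous if $a>1$ or $b\ge6$. If service is cut off at age $T$, the largest mixing time of a time-homogeneous system is $T^{\max(1,C)+o(1)}$.

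**Keywords:** *Erlang–Sevastyanov system, infinite mean service time, convergence rate, Chernoff information, mixing time.*

## 1 Introduction

We study the extended $M|G|\infty$ system of Zverkina [1]. It has infinitely many servers, and the intensities of arrivals and of each service may depend on the entire current state.

### 1.1 Full state of the system

The state at time $t$ is
$$X_t=\big(n_t,x_t^{(0)};x_t^{(1)},\dots,x_t^{(n_t)}\big).$$
Here $n_t$ is the number of customers, $x_t^{(0)}$ is the time since the last arrival, and $x^{(1)}_t\ge\dots\ge x_t^{(n_t)}$ are the elapsed service times, or *ages*. Customers arrive with intensity $\lambda(X_t)$, and the $i$-th customer leaves with intensity $h_i(X_t)$.

### 1.2 Conditions

Fix constants $\lambda_0,\Lambda$ and service intensities $\varphi\le Q$. Put $\bar\Phi(t)=\exp(-\int_0^t\varphi)$ and $\bar\Psi(t)=\exp(-\int_0^tQ)$. We assume:

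1. $0<\lambda_0\le\lambda(x)\le\Lambda$ for all states $x$.
2. $\varphi(x^{(i)})\le h_i(x)\le Q(x^{(i)})$ for all $x$ and $i$.
3. $\lambda_0t\bar\Psi(t)\to a$ and $\Lambda t\bar\Phi(t)\to b$ as $t\to\infty$, where $0<a<b<\infty$.

Conditions 1 and 2 are those of [1], with $\lambda_0$ constant. Condition 3 replaces the moment condition of [1] and makes the mean service time infinite. For example, $\varphi(v)=Q(v)=1/(1+v)$ gives $a=\lambda_0$ and $b=\Lambda$.

A system with Borel intensities satisfying these conditions is *admissible*. We allow the intensities to depend on $t$ as well, and call the system *homogeneous* if they do not.

### 1.3 Intensities

The following construction defines the process. It also covers the generalized intensities of [1], since $\varphi$ and $Q$ may be measures on $(0,\infty)$ that are finite on bounded sets.

Put $q=Q-\varphi$ and write $h_i=\varphi+g_i(x)q$ with $0\le g_i\le1$. *Calls* arrive as a Poisson flow of rate $\Lambda$. Each call has three independent marks:

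- a uniform variable $U\in[0,1]$;
- a *lifetime* $\eta$ with $\mathbf P\{\eta>t\}=\bar\Phi(t)$;
- a Poisson process of *alarms* $(v,u)\in(0,\infty)\times[0,1]$ with mean measure $q(dv)\,du$.

A call at time $\sigma$ becomes a customer if $U\le\lambda(X_{\sigma-})/\Lambda$. The customer leaves at its *expiry time* $\sigma+\eta$, unless an alarm removes it earlier. An alarm $(v,u)$ rings at age $v$ and removes the customer if $u\le g_i(X_{(\sigma+v)-})$, where $i$ is the customer's current index. A customer of initial age $v$ receives a lifetime conditioned to exceed $v$, and alarms at ages greater than $v$.

The process $X_t$ is Markov. Condition 3 gives
$$\frac{\lambda_0}{\Lambda}\,e^{-q(0,\infty)}=\frac ab,\tag{1}$$
so the measure $q$ is finite.

## 2 Loss of memory of the process $X_t$

Let $\mathcal P_t^x$ be the law of $X_t$ given $X_0=x$. As in [1], the total variation distance takes values in $[0,2]$. The system *forgets its initial state* if $\|\mathcal P_t^x-\mathcal P_t^y\|_{TV}\to0$ for all $x,y$.

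Veretennikov [3, 4] and Zverkina [1, 2] obtained polynomial bounds for this distance under conditions that give the service time a finite moment of order greater than one. Their arguments use returns to the empty state. For the ordinary $M|G|\infty$ system with infinite mean, such returns are governed by Shepp's covering theorem [5]; see Popov [6]. In our setting, if $a>1$, every admissible system is eventually never empty (Section 3.1).

**We ask when the initial state is forgotten nevertheless, whatever the dependence of the intensities on the state.**

### 2.1 Theorems and corollary

Put
$$c=\frac{b-a}{\ln(b/a)}\in(a,b),\qquad C=C(a,b)=c\ln\frac ca-c+a=c\ln\frac cb-c+b.\tag{2}$$
Equivalently, $C=\max_{0\le\alpha\le1}\big(\alpha a+(1-\alpha)b-a^\alpha b^{1-\alpha}\big)$. This is the Chernoff information [7] between two Poisson laws. The same quantity gives the exact recovery threshold for block models in [8].

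For a state $x$ with $n$ customers, let $w(x)=\sum_{i=1}^n1/\bar\Phi(x^{(i)})$.

**Theorem 1.** *Let $C<1$. There are constants $\mathbf K,\gamma>0$, depending only on $\lambda_0,\Lambda,\varphi,Q$, such that for every admissible system, all states $x,y$ and all $t>0$,*
$$\|\mathcal P_t^x-\mathcal P_t^y\|_{TV}\le\frac{\mathbf K\,(1+w(x)+w(y))}{t^\gamma}.$$

In the critical case we use the following condition, which holds in the example of Section 1.2:
$$M_a(t):=\lambda_0\int_0^t\bar\Psi=a\ln t+O(1),\qquad M_b(t):=\Lambda\int_0^t\bar\Phi=b\ln t+O(1)\qquad(t\ge1).\tag{3}$$

**Theorem 2.** *Let $C>1$, or let $C=1$ and (3) hold. For every $\varepsilon>0$ there are an admissible system and states $x,y$ such that*
$$\|\mathcal P_t^x-\mathcal P_t^y\|_{TV}\ge2-\varepsilon\quad\text{for all }t\ge0.$$
*The system can be chosen homogeneous if $a>1$ or $b\ge6$.*

**Corollary.** *Let $a>1$ or $b\ge 6$, and assume (3) if $C=1$. Then all homogeneous admissible systems forget their initial state if and only if $C<1$.*

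For homogeneous systems we leave open the bounded region $a\le1$, $b<6$, $C\ge1$. We do not determine the best exponent $\gamma$.

The threshold also appears in ergodic systems. Take a homogeneous admissible system and impose a *deadline* $T$, that is, replace each lifetime $\eta$ by $\min(\eta,T)$. All ages are now less than $T$, and all moments of the service time are finite. The *mixing time* is
$$\inf\Big\{t:\ \sup_{x,y}\|\mathcal P_t^x-\mathcal P_t^y\|_{TV}\le1\Big\}.$$
Let $\mathbf t(T)$ be its supremum over all homogeneous admissible systems.

**Theorem 3.** *For all $0<a<b$,*
$$\lim_{T\to\infty}\frac{\ln\mathbf t(T)}{\ln T}=\max(1,C).$$
*If $C<1$, then $T\le\mathbf t(T)\le\mathrm{const}\cdot T$ for large $T$.*

Regeneration is much slower than this in general. With a deadline, the stationary probability of being empty is at most $e^{-M_a(T)}$, and the mean idle period is at least $1/\Lambda$. So the mean regeneration period is at least $T^{a+o(1)}$. For $a=100$ and $b=120$ we have $C\approx0.46$: every system mixes in time $O(T)$, while its mean regeneration period is at least $T^{100+o(1)}$.

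## 3 Comparison of $X_t$ with two "standard" systems

### 3.1 Known facts about the system $M|G|\infty$

Let $Y^a$ be the system with $\lambda\equiv\lambda_0$ and $h_i=Q$. Let $Y^b$ be the system with $\lambda\equiv\Lambda$ and $h_i=\varphi$. Both start empty. For $\theta\in\{a,b\}$, let $n_t^\theta$ be the number of customers in $Y^\theta_t$.

In these systems the pairs (arrival time, service time) form a Poisson process. This gives two standard facts.

- The number of customers present throughout $[u,v]$ is Poisson with mean $M_\theta(v)-M_\theta(v-u)$.
- The number present at some time in $[u,u+1]$ is Poisson with mean $M_\theta(u)+O(1)$.

By Condition 3, $M_\theta(t)\sim\theta\ln t$. Hence $Y^a$ is empty at some time in $[k,k+1]$ with probability at most $k^{-a+o(1)}$. If $a>1$, the Borel–Cantelli lemma shows that it is eventually never empty. The same holds for every admissible system, because in the construction of Section 1.3 it contains all customers of $Y^a$.

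### 3.2 Estimation

Put $\vartheta=\ln(c/\theta)$. This is positive for $\theta=a$ and negative for $\theta=b$. Let
$$\delta_m^\theta(z)=\mathbf P\big\{\vartheta\,(n_t^\theta-c\ln t)\ge-z\ \text{ for some }t\in[2^m,2^{m+1}]\big\}.$$

**Lemma 1.** *Under the assumptions of Theorem 2, $\sum_m\delta_m^\theta(z)<\infty$ for every $z$. In particular, almost surely $n_t^a-c\ln t\to-\infty$ and $n_t^b-c\ln t\to+\infty$.*

For $C>1$ this is a Poisson tail estimate of a known kind; compare [6] and Fan's study of covering numbers [9]. For $C=1$ we use the barrier argument for branching random walks (see [10]). It relies on the following bound [11]. For a centred random walk $\xi_v$ with finite positive variance,
$$\mathbf P\Big\{\max_{v\le n}\xi_v\le H\Big\}\le\mathrm{const}\cdot\frac{1+H}{\sqrt n}\qquad(H\ge0,\ n\ge1).\tag{4}$$

*Proof.* For $0\le i\le m$, divide $[2^m,2^{m+1}]$ into $2^i$ equal closed intervals, which we call generation $i$. Let $Z(I)$ be the number of customers present throughout $I$. We make one exception: for $\theta=a$ and $i=m$, it is the number present at some time in $I$. For $I$ of generation $i$, put
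$$W(I)=\vartheta\,\big(Z(I)-ci\ln2\big).$$
The event defining $\delta_m^\theta(z)$ implies $W(I)\ge-z'$ for some $I$ of generation $m$, where $z'=z+|\vartheta|c\ln2$. By (2),
$$\mathsf E\,e^{W(I)}=2^{-iC}\exp\big((c/\theta-1)(\mathsf EZ(I)-\theta i\ln2)\big).\tag{5}$$
For $i=m$ this is $2^{-m(C+o(1))}$. Markov's inequality and a union bound settle the case $C>1$.

Now let $C=1$. By (3), $\mathsf EZ(I)=\theta i\ln2+O(1)$, so (5) is $O(2^{-i})$, uniformly in $m$ and $I$. Therefore the probability that $W(I)>3\ln m$ for some interval of some generation is $O(m^{-2})$.

Fix nested intervals $I_0\supset\dots\supset I_m$, one from each generation, and let
$$F=\{W(I_i)\le3\ln m\text{ for all }i,\quad W(I_m)\ge-z'\}.$$
Let $\tilde{\mathbf P}$ be the probability measure with density proportional to $e^{W(I_m)}$. Then $\mathbf P(F)\le\mathrm{const}\cdot2^{-m}\,\tilde{\mathbf P}(F)$.

The variables $Z(I_i)$ count Poisson points in increasing sets. The change of measure multiplies the intensity on these sets by $c/\theta$. So under $\tilde{\mathbf P}$ we may write $Z(I_i)=\Pi(\tau_i)$, where $\Pi$ is a Poisson process of rate one and the numbers $\tau_i=ci\ln2+O(1)$ are nondecreasing. Put $\xi_v=\operatorname{sgn}(\vartheta)(\Pi(v)-v)$, so that $W(I_i)=|\vartheta|\xi_{\tau_i}+O(1)$. Let $n=3\lfloor\tau_m/3\rfloor$.

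Outside an event of probability $O(m^{-2})$, no interval $[k,k+1]$ with integer $k\le\tau_m$ contains more than $\ln m$ points of $\Pi$. In that case $F$ implies
$$\xi_v\le H\quad(v=0,\dots,n),\qquad \xi_n\ge-H,$$
with $H=O(\ln m)$.

Split this walk into three equal parts. The first part stays below $H$. The last part satisfies $\xi_{n-v}-\xi_n\le2H$ for $v\le n/3$. These two events are independent, and by (4) each has probability $O(H/\sqrt n)$. Given the increments of both parts, the increment over the middle part must fall in an interval of length $2H$. For a Poisson variable with mean $n/3$, this also has probability $O(H/\sqrt n)$.

Thus $\tilde{\mathbf P}(F)=O(m^{-3/2}\ln^3m)$. Summing over the $2^m$ chains of intervals gives $\delta_m^\theta(z)=O(m^{-3/2}\ln^3m)$. ∎

### 3.3 A switching system: proof of Theorem 2

For a set $\mathcal H$ of states, the *switching system* uses $\lambda=\Lambda$, $h_i=\varphi$ in $\mathcal H$, and $\lambda=\lambda_0$, $h_i=Q$ outside $\mathcal H$. It is admissible.

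First let $a>1$, and take
$$\mathcal H=\{x:\ n\ge1,\ n>c\ln\max(1,x^{(1)})\}.$$
All ages in $Y_t^b$ are at most $t$. By Lemma 1, almost surely $Y_t^b$ and $Y_{t-}^b$ lie in $\mathcal H$ for all large $t$.

We show that $Y^a$ eventually stays outside $\mathcal H$. Fix $a'\in(1,a)$. By Condition 3, $M_a(v)-M_a(u)\ge a'\ln(v/u)-\mathrm{const}$ for $v\ge u\ge1$. For $m\ge0$ and $k\ge1$, define two events for $Y^a$:

- $A_{m,k}$: no customer is present throughout $[(k-2)2^m,(k+1)2^m]$.
- $A'_{m,k}$: at some time in $[k2^m,(k+1)2^m]$, more than $cm\ln2$ customers who arrived after $(k-2)2^m$ are present.

They concern disjoint sets of arrival times, so they are independent. We have $\mathbf P(A_{m,k})\le\mathrm{const}\cdot k^{-a'}$, uniformly in $m$. A shift of time gives $\mathbf P(A'_{m,k})\le\delta^a_{m+1}(\vartheta c\ln4)$; for $k=1$ we first add arrivals at negative times, which only enlarges the event. By Lemma 1, almost surely only finitely many of the events $A_{m,k}\cap A'_{m,k}$ and $A_{0,k}$ occur.

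If $t\ge1$ and $Y_t^a$ has no customer of age at least 1, then $A_{0,\lfloor t\rfloor}$ occurs. If $Y_t^a\in\mathcal H$ and its largest age lies in $[2^m,2^{m+1})$, then $A_{m,k}\cap A'_{m,k}$ occurs with $k=\lfloor t/2^m\rfloor$. Hence eventually $1\le n^a_t\le c\ln x_t^{(1)}$, and this inequality passes to left limits.

Choose $s$ so large that, with probability greater than $1-\varepsilon/4$, the process $Y^b$ and its left limits stay in $\mathcal H$ from time $s$ on. Require the same of $Y^a$ and the complement of $\mathcal H$. By the Markov property, there are states $x$ and $y$ from which $Y^b$ and $Y^a$, respectively, behave in this way from time $0$ with probability greater than $1-\varepsilon/4$. On these events the switching system coincides with the corresponding standard system. Therefore
$$\mathcal P_t^x(\mathcal H)-\mathcal P_t^y(\mathcal H)\ge1-\varepsilon/2\quad\text{for all }t.$$

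For arbitrary $a$, Lemma 1 gives the same conclusion with the time-dependent sets $\mathcal H_t=\{n>c\ln(s+t)\}$.

Finally, let $a\le1$ and $b\ge6$. Then $(b-1)/\ln b>e$, so $C(1,b)>1$ by (2). Choose $\alpha\in(0,1)$ such that $\tilde a=a^\alpha b^{1-\alpha}>1$ and $C(\tilde a,b)>1$. Replace $\lambda_0$ by $\lambda_0^\alpha\Lambda^{1-\alpha}$ and $Q$ by $\varphi+\alpha q$. This shrinks the class of admissible systems and changes $a$ to $\tilde a$. The first case now provides a homogeneous system. ∎

## 4 Colouring method

Suppose that each pair (time, state) has one of two colours. We shall find a colour that the process visits with a guaranteed probability, from any initial state whose customers leave soon enough. Applied to a martingale, this gives a bound in total variation.

### 4.1 Thinning lemma

The next lemma is a Poisson form of the known principle that adaptive choices do not improve the Chernoff exponent (compare [12]). Put
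$$f(\mu)=\tfrac14\exp\big(-C\mu/b-2\sqrt\mu\,\ln(b/a)\big).$$

**Lemma 2.** *Let $\beta\ge0$ be a bounded deterministic function on a finite interval, with $\int\beta\le\mu$. Let a point process $\omega^*$ have predictable intensity $\rho_\sigma\beta(\sigma)/b$, where $a\le\rho_\sigma\le b$. Let $R$ be the law of the Poisson process with intensity $c\beta/b$. If $R(S)\ge1/2$, then $\mathbf P\{\omega^*\in S\}\ge f(\mu)$.*

*Proof.* Put
$$\mathcal L=\prod_{\sigma\in\omega^*}\frac c{\rho_\sigma}\cdot\exp\Big(-\int(c-\rho_\sigma)\frac{\beta(\sigma)}b\,d\sigma\Big).$$
The ratio $c/\rho_\sigma$ is bounded. By Girsanov's theorem for point processes [13, Ch. VI], $\tilde{\mathbf P}=\mathcal L\,\mathbf P$ is a probability measure under which $\omega^*$ has intensity $c\beta/b$. This intensity is deterministic, so $\omega^*$ has law $R$ under $\tilde{\mathbf P}$ (Watanabe's theorem, [13, Ch. II]). Moreover,
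$$\ln\mathcal L=\mathcal M+\int\Big(c\ln\frac c{\rho_\sigma}-c+\rho_\sigma\Big)\frac{\beta(\sigma)}b\,d\sigma,$$
where $\mathcal M$ is the $\tilde{\mathbf P}$-compensated sum of the terms $\ln(c/\rho_\sigma)$. Its second moment under $\tilde{\mathbf P}$ is at most $\mu\ln^2(b/a)$.

The function $\rho\mapsto c\ln(c/\rho)-c+\rho$ is convex and equals $C$ at both $a$ and $b$. So the integral is at most $C\mu/b$. By Chebyshev's inequality, the event
$$\{\omega^*\in S,\ \mathcal M\le2\sqrt\mu\ln(b/a)\}$$
has $\tilde{\mathbf P}$-probability at least $1/4$. On this event $\mathcal L^{-1}\ge4f(\mu)$. ∎

### 4.2 Blocks

Fix $\nu\ge0$ with $\nu>C-1$. Put $B=\Lambda\sup_tt\bar\Phi(t)$ and $\kappa=e^{-1}4^{-B}$. We choose three constants in turn.

1. An even integer $N\ge\max(4,16B)$ such that $\mu=b\ln N+1$ satisfies $\kappa f(\mu)\ge9N^{-1-\nu}$. This is possible because $f(\mu)=N^{-C+o(1)}$.
2. A number $D>0$ such that $q(D,\infty)\,B\ln N\le1$.
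3. A number $L_0\ge D$ such that $\mu BD/L_0\le N^{-1-\nu}$, and $\Lambda\int_l^{Nl}\bar\Phi\le\mu$ for all $l\ge L_0$.

Then put
$$L_j=L_0N^j,\qquad p=\min\Big(\frac1N,\ \frac12\lambda_0L_0\bar\Psi(L_0)e^{-\Lambda L_0}\Big),\qquad p_j=pN^{-j\nu}.$$

A *block of rank $j$* is an interval $I=(s,s+L_j]$. For $j\ge1$, its second half consists of $N/2$ blocks of rank $j-1$, called its *subblocks*.

The *marked state* at time $s$ consists of $X_s$ together with the expiry times and future alarms of the customers present. Let $\mathcal F_s$ be generated by the initial marked state and by the calls up to time $s$, with all their marks. The evolution after $s$ is a function of the marked state at $s$ and of the later calls, which are independent of $\mathcal F_s$.

**Definition.** Let $I=(s,s+L]$ be a block and let $\omega\subset(-\infty,s]$ be finite. A marked state at time $s$ is *$(I,\omega)$-prepared* if its customers fall into two groups:

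- one customer for each arrival time in $\omega$; these expire after $s+L$ and have no alarms in $I$;
- all the others, who expire no later than $s+L/2$.

For a subblock $J=(r,r+l]$ of $I$, put
$$\beta(\sigma)=\Lambda e^{-q(D,\infty)}\,\bar\Phi(r+l-\sigma),\qquad s<\sigma\le r-l.$$
Then $\beta\le B/l$ and $\int\beta\le\mu$. Let $R_{I,J}$ be the law of the Poisson process with intensity $c\beta/b$.

**Lemma 3.** *Start from any $(I,\omega)$-prepared marked state, and let $R_{I,J}(S)\ge1/2$. With probability at least $8N^{-1-\nu}$, the marked state at time $r$ is $(J,\omega\cup\omega^*)$-prepared for some $\omega^*\in S$.*

*Proof.* Divide the calls in $(s,r]$ into three independent Poisson processes:

- *short* calls expire no later than $r+l/2$;
- *long* calls arrive no later than $r-l$, expire after $r+l$, and have no alarms at ages greater than $D$;
- all other calls are *bad*.

A bad call either expires in $(r+l/2,r+l]$, or expires later and arrives after $r-l$, or fails to be long only because of an alarm. So the mean number of bad calls is at most
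$$\Lambda\int_{l/2}^l\bar\Phi+\Lambda\int_l^{2l}\bar\Phi+q(D,\infty)\,\Lambda\int_l^{Nl}\bar\Phi\le2B\ln2+1.$$
With probability at least $\kappa$ there are none.

Long calls have intensity $\beta$. The probability that two of them arrive within distance $D$ is at most $\mu BD/l\le N^{-1-\nu}$.

The fate of a long call may depend on later long calls, so we cannot yet apply Lemma 2. Condition on all short calls. For a long call at $\sigma$, consider an auxiliary system that starts from the given marked state and receives only the short calls and the long calls in $(s,\sigma]$. Say that this call is *kept* if it is present in its auxiliary system at time $\sigma+D$. Let $\omega^*$ be the set of arrival times of the kept calls.

Whether a call is kept depends only on its arrival time, its marks and the earlier long calls with their marks. It is certainly kept if $U\le\lambda_0/\Lambda$ and it has no alarms. By (1), its marks have this property with probability
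$$\frac{\lambda_0}{\Lambda}e^{-q(0,D]}\ge\frac ab.$$
Thus, in the filtration of the long calls, $\omega^*$ has a predictable intensity between $a\beta/b$ and $\beta$. Lemma 2 gives $\mathbf P\{\omega^*\in S\}\ge f(\mu)$, conditionally on the short calls and hence unconditionally.

Suppose that there are no bad calls and that no two long calls are within distance $D$. Then each auxiliary system agrees with the real system up to its time $\sigma+D\le r$. After that time the long call has no alarms. So the customers present at time $r$ are those of $\omega$, those of $\omega^*$, and some short calls. The marked state is therefore $(J,\omega\cup\omega^*)$-prepared.

The bad calls are independent of the others. The required probability is thus at least $\kappa\,(f(\mu)-N^{-1-\nu})\ge8N^{-1-\nu}$. ∎

### 4.3 Colouring lemma

Let $\chi(t,x)\in\{0,1\}$ be Borel in $x$ for each $t$. The process *visits colour $e$ in the block $I=(s,s+L]$* if $\chi(t,X_t)=e$ for some $t\in I\cap(s+L_0\mathbb Z)$.

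**Lemma 4.** *Each pair $(I,\omega)$ can be given a colour $\chi(I,\omega)$ with the following property. If $I$ has rank $j$, then from every $(I,\omega)$-prepared marked state the process visits colour $\chi(I,\omega)$ in $I$ with probability at least $p_j$.*

*Proof.* We use induction on $j$. All ties are resolved in favour of colour 0, so the colours constructed below are Borel in $\omega$.

Let $j=0$. For $\sigma\in I$, let $x(\omega,\sigma)$ be the state at time $s+L_0$ in which the customers present arrived at the times $\omega\cup\{\sigma\}$ and the last arrival was at $\sigma$. Let $\chi(I,\omega)$ be the more likely value of $\chi(s+L_0,x(\omega,\sigma))$ when $\sigma$ is uniform on $I$.

Consider the event that $I$ contains exactly one call, and that this call has $U\le\lambda_0/\Lambda$, $\eta>L_0$ and no alarms up to age $L_0$. Its probability is
$$\lambda_0L_0\bar\Psi(L_0)e^{-\Lambda L_0}\ge2p.$$
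Given this event, the arrival time $\sigma$ is uniform and $X_{s+L_0}=x(\omega,\sigma)$. This proves the case $j=0$.

Let $j\ge1$. Each subblock $J$ votes for the more likely value of $\chi(J,\omega\cup\omega')$ when $\omega'$ has law $R_{I,J}$. Let $e=\chi(I,\omega)$ be the colour with the most votes. Let $J_1,\dots,J_k$ be the subblocks that voted for $e$, in chronological order. Then $N/4\le k\le N/2$.

Let $r_i$ be the left endpoint of $J_i$. Let $G_i\in\mathcal F_{r_i}$ be the event that the marked state at $r_i$ is $(J_i,\omega'')$-prepared for some $\omega''$ with $\chi(J_i,\omega'')=e$. By Lemma 3,
$$\sum_{i=1}^k\mathbf P(G_i)\ge2N^{-\nu}.$$

Let $E_i$ be the event that colour $e$ is visited in $J_i$. Put $E=\bigcup_iE_i$ and $E_{<i}=\bigcup_{i'<i}E_{i'}$, so that $E_{<i}\in\mathcal F_{r_i}$. By the induction hypothesis, $\mathbf P(E_i\mid\mathcal F_{r_i})\ge p_{j-1}$ on $G_i$. Hence
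$$\mathbf P(E)=\sum_i\mathbf P(E_i\setminus E_{<i})\ge p_{j-1}\sum_i\mathbf P(G_i\setminus E_{<i})\ge p_{j-1}\big(2N^{-\nu}-N\,\mathbf P(E)\big).$$
Since $Np_{j-1}\le1$, we obtain $\mathbf P(E)\ge p_{j-1}N^{-\nu}=p_j$. ∎

### 4.4 $TV$-distance

**Lemma 5.** *Let $I=(s,s+L_j]$. Suppose that each of two versions of the same admissible system is $(I,\varnothing)$-prepared at time $s$ with probability at least $\pi$. Then their laws at time $s+L_j$ are at $TV$-distance at most $2-p_j\pi$.*

*Proof.* For a Borel set $S$, put $u(t,x)=\mathbf P\{X_{s+L_j}\in S\mid X_t=x\}$. For each version, $u(t,X_t)$ is a martingale in the natural filtration of $X$, with values in $[0,1]$. Apply Lemma 4 with $\chi=\mathbf 1\{u\ge1/2\}$.

If $\chi(I,\varnothing)=1$, then for both versions this martingale reaches $[1/2,1]$ at a point of $I\cap(s+L_0\mathbb Z)$ with probability at least $p_j\pi$. By Doob's maximal inequality, both versions give $S$ probability at least $p_j\pi/2$. If $\chi(I,\varnothing)=0$, the same argument applies to $1-u$ and the complement of $S$. In either case the two probabilities of $S$ differ by at most $1-p_j\pi/2$. ∎

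**Proof of Theorem 1.** Since $C<1$, we may take $\nu=0$, so that $p_j=p$. We iterate Lemma 5 with the weighted-norm argument of Hairer and Mattingly [14], using blocks of increasing rank.

Put $t_0=0$ and $t_{j+1}=t_j+L_j$. Let $P_j$ be the transition kernel from time $t_j$ to time $t_{j+1}$, and put
$$V_j(x)=\frac{2B\,w(x)}{\Lambda L_j}.$$
From state $x$, the probability that some customer has remaining lifetime greater than $L_j/2$ is at most $w(x)\bar\Phi(L_j/2)\le V_j(x)$. Write $V=V_j(x)+V_j(y)$. Lemma 5 gives
$$\|P_j(x,\cdot)-P_j(y,\cdot)\|_{TV}\le2-p+pV.\tag{6}$$

A customer of age $v$ stays for a further time $t$ with probability at most $\bar\Phi(v+t)/\bar\Phi(v)$. So its mean contribution to $w$ is at most its initial contribution. In particular, each new call contributes at most 1 in mean. Therefore $P_jw\le w+\Lambda L_j$, that is,
$$P_jV_{j+1}\le\frac{V_j+2B}N.\tag{7}$$

For a signed measure $\zeta$, put $\|\zeta\|_j=\int(1+2pV_j)\,d|\zeta|$. By (6), (7) and $N\ge\max(4,16B)$,
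$$\begin{aligned}\|P_j(x,\cdot)-P_j(y,\cdot)\|_{j+1}&\le2-p+pV+\frac{2p(V+4B)}N\\&\le2-\frac p2+\frac32pV\le\Big(1-\frac p4\Big)(2+2pV).\end{aligned}$$
If $\zeta\ne0$ has total mass zero, integrate this against $\zeta^+(dx)\,\zeta^-(dy)$ and divide by the mass of $\zeta^+$. We obtain $\|\zeta P_j\|_{j+1}\le(1-p/4)\|\zeta\|_j$. Consequently,
$$\|\mathcal P^x_{t_j}-\mathcal P^y_{t_j}\|_{TV}\le(1-p/4)^j\big(2+2pV_0(x)+2pV_0(y)\big).$$
The distance is nonincreasing in time, and $t_j\le L_0N^j$. The theorem follows with
$$\gamma=-\frac{\ln(1-p/4)}{\ln N}.\qquad∎$$

### 4.5 Systems with a deadline: proof of Theorem 3

*Upper bound.* Let $T>L_0$, choose $j$ with $L_j<T\le L_{j+1}$, and put $I=(T,T+L_j]$. All initial customers have left by time $T$. With probability
$$\exp\big(-\Lambda T\bar\Phi(L_j/2)\big)\ge e^{-2BN},$$
no call in $(0,T]$ has lifetime greater than $L_j/2$. In that case the marked state at time $T$ is $(I,\varnothing)$-prepared.

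A call arriving in $I$ cannot reach the deadline within $I$. So on $I$ the system evolves as a system without a deadline, started from its marked state at time $T$. Lemma 4 and the proof of Lemma 5 therefore apply. Since $p_j\ge p(L_0/T)^\nu$, they give
$$\tfrac12\sup_{x,y}\|\mathcal P^x_{2T}-\mathcal P^y_{2T}\|_{TV}\le1-\tfrac12e^{-2BN}p\,(L_0/T)^\nu.$$
The quantity on the left is submultiplicative in time. Hence $\mathbf t(T)=O(T^{1+\nu})$ for every $\nu\ge0$ with $\nu>C-1$. If $C<1$, we may take $\nu=0$.

*Lower bounds.* Let $t<T$, and start with $n$ customers of ages less than $T-t$. Independently for each of them, with probability at least $\bar\Psi(T)$, there is neither an alarm nor an expiry by time $t$. So, with probability tending to one as $n\to\infty$, some customer has age at least $t$ at time $t$. From the empty state this has probability zero. Hence $\mathbf t(T)\ge T$.

Next take the switching system with $\mathcal H=\{n>c\ln T\}$. Consider stationary versions of $Y^a$ and $Y^b$ with deadline $T$. For a unit interval, let $Z$ be the number of customers present at some time in it if $\theta=a$, and the number present throughout it if $\theta=b$. Then $Z$ is Poisson with mean $(\theta+o(1))\ln T$. As in (5),
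$$\mathbf P\{\vartheta(Z-c\ln T)\ge0\}\le\mathsf E\,e^{\vartheta(Z-c\ln T)}=T^{-C+o(1)}.$$

Fix $\varepsilon\in(0,C)$. By a union bound, with probability tending to one, $Y^b$ stays in $\mathcal H$ and $Y^a$ stays outside $\mathcal H$ up to time $T^{C-\varepsilon}$. Start the switching system from each of these two stationary laws. On these events it coincides with the corresponding standard system. Its two laws at time $T^{C-\varepsilon}$ are therefore at distance $2-o(1)$. By convexity, the same holds for some pair of initial states. Thus $\mathbf t(T)\ge T^{C-\varepsilon}$ for large $T$. ∎

## References

1. G. Zverkina. Lorden's inequality and the polynomial rate of convergence of some extended Erlang–Sevastyanov queuing system. arXiv:2010.05882.
2. G. A. Zverkina. About some extended Erlang–Sevast'yanov queueing system and its convergence rate. arXiv:1805.04915.
3. A. Yu. Veretennikov. On rate of convergence for infinite server Erlang–Sevastyanov's problem. arXiv:1310.5973.
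4. A. Yu. Veretennikov. On convergence rate for Erlang–Sevastyanov type models with infinitely many servers. arXiv:1412.3849.
5. L. A. Shepp. Covering the line with random intervals. *Z. Wahrsch. Verw. Gebiete* 23 (1972).
6. S. Popov. On transience of $M/G/\infty$ queues. arXiv:2406.03517.
7. H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23 (1952).
8. E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *Proc. FOCS* (2015).
9. A. H. Fan. How many intervals cover a point in Dvoretzky covering? *Israel J. Math.* 131 (2002).
10. L. Addario-Berry, B. Reed. Minima in branching random walks. *Ann. Probab.* 37 (2009).
11. M. V. Kozlov. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory Probab. Appl.* 21 (1976).
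12. M. Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inform. Theory* 55 (2009).
13. P. Brémaud. *Point Processes and Queues: Martingale Dynamics.* Springer, 1981.
14. M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, 2011.
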